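# On the Stability and Spacing of Optimal Bayesian Quadrature Designs for Matérn Kernels of Smoothness Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies Bayesian quadrature rules whose $n$ points are placed freely in $\mathbb R^d$ so as to minimise the posterior integral variance. The kernel has smoothness $\rho$ and is either a Matérn kernel or a stationary kernel with a similar spectral density. First, we prove that for $0<\rho<2$, in every dimension, an optimal design exists and the sum of its absolute weights is bounded independently of $n$ and of the probability measure. Secondly, we consider densities bounded above and below on a bounded Lipschitz domain. For large $n$, every optimal design then has fill distance of order $n^{-1/d}$, and for $\rho<2$ it is quasi-uniform with weights of size $O(1/n)$. Finally, the threshold cannot be raised for this class of kernels: for each $\rho>2$ there are a kernel and a measure for which variance minimisation merges two points and sends their weights to infinity. For the Matérn kernel itself, the uniform bound fails when $\rho>3$ and $d\ge5$. The case $\rho=2$ is left open.

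## 1 Introduction

*Bayesian quadrature* [19] estimates the integral of a function $f$ against a Borel probability measure $\nu$ on $\mathbb R^d$ by giving $f$ a Gaussian process prior with covariance kernel $k$. Once $f$ has been evaluated on a design $X=\{x_1,\dots,x_n\}$, the integral has a Gaussian posterior with mean $\sum_i w_if(x_i)$ and variance $V_X$. The variance does not depend on $f$, so the model prescribes a design: the one that minimises $V_X$.

This criterion places no constraint on the *stability constant*
$$\Lambda_X=\sum_{i=1}^n|w_i|,$$
which governs the effect of evaluation errors and of a misspecified prior [12]. Two nearly coincident points with large weights of opposite sign imitate a derivative evaluation, and this may lower the variance.

Karvonen, Kanagawa and Särkkä [13] obtained two bounds on $\Lambda_X$. For a totally positive kernel on an interval, locally optimal points have positive weights, so that $\Lambda_X$ is bounded [13, Sections 3.5 and 3.8]. For a Sobolev kernel and quasi-uniform points in any dimension, $\Lambda_X=O(\sqrt n)$ [13, Section 4.3]. They proposed both optimisation and quasi-uniformity as ways to obtain stable rules. The first bound rests on Chebyshev systems, which are univariate, and the second assumes the geometry of the design. This leaves a basic question: *Does minimising the variance produce a stable rule and a well-spaced design in more than one dimension?*

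We answer this question for kernels of Matérn type (Assumption 1) and smoothness $\rho<2$, which include the Matérn-$\frac12$ and Matérn-$\frac32$ kernels. Section 3 proves that optimal designs exist and satisfy
$$\Lambda_X\le C\qquad\text{for every }n\text{ and every probability measure }\nu .$$
For a Matérn kernel, $C$ depends only on $d$ and $\rho$. Section 4 proves that large optimal designs are quasi-uniform when $\nu$ has a density bounded above and below on a bounded Lipschitz domain. Section 5 shows that existence and stability can both fail within our class of kernels as soon as $\rho>2$.

The points range over all of $\mathbb R^d$ and are not confined to the support of $\nu$. The results concern minimisers, not arbitrary stationary points, and we do not claim that all weights are positive.

The univariate theory of existence and positivity goes back to [1, 21] and is collected in [18]. For *prescribed* quasi-uniform points and particular kernels, stability follows from bounded Lebesgue constants on closed manifolds [10], infinite grids [2] and intervals [8]. Accurate rules with positive weights can also be constructed directly [11, 16], but these are not the variance minimisers. Pronzato and Zhigljavsky [20] use the integral variance as a criterion for space-filling design. An optimal *rate* of $V_X$ does not, however, imply good spacing, since even random points attain it [14]. We know of no earlier bound on the weights or the separation of multivariate variance minimisers.

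Three ideas in the proofs are borrowed. Comparing the cost of deleting points with the gain from inserting others is the usual route to the spacing of optimal quantisers [9]. The local length scale is a stopping rule of Birman–Solomjak type [3]. Lemma 3 uses a Caccioppoli inequality to quantify the screening effect of kriging [22].

## 2 Bayesian quadrature

This section fixes the setting and collects the estimates that do not use optimality.

**Notation and basic definitions.** The open ball of radius $t$ about $x$ is $B(x,t)$, and $B_t=B(0,t)$. Measures and distributions $\tau$ act on functions, and $\hat\tau(\xi)=\tau(e^{-i\xi\cdot x})$. A *cutoff* is a smooth, compactly supported function with values in $[0,1]$. A set is *$\varepsilon$-dense in $B$* if it comes within $\varepsilon$ of every point of $B$. In Sections 2 and 3, the constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on the kernel, unless indicated otherwise.

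### 2.1 Kernels and optimal designs

**Assumption 1.** The kernel is $k(x,y)=\Phi(x-y)$ with $\Phi(x)=\int S(\xi)e^{i\xi\cdot x}\,d\xi$. The spectral density $S$ is smooth and even. For some $\rho>0$, with $r=\rho+d/2$, and for every multi-index $\alpha$,
$$S(\xi)\ge c(1+|\xi|)^{-2r},\qquad |\partial^\alpha S(\xi)|\le C_\alpha(1+|\xi|)^{-2r-|\alpha|}.$$

This assumption is in force throughout. The Matérn kernel of smoothness $\rho$ and length-scale $\ell$ satisfies it, since its density is proportional to $(2\rho/\ell^2+|\xi|^2)^{-r}$.

The reproducing kernel Hilbert space, with norm $\|\cdot\|_k$, is $H^r(\mathbb R^d)$. Its inner product is $\int g\,Lf$, where $L$ is the Fourier multiplier with symbol $(2\pi)^{-d}/S$. The dual norm is $\|\tau\|^2=\int|\hat\tau|^2S$.

A *rule* is a finitely supported signed measure $Q$. Its worst-case error is $\|\mu\|$, where $\mu=\nu-Q$, and its *residual* is $e=\Phi*\mu$. Replacing $Q$ by $Q+\tau$ changes the squared error by
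$$\|\mu-\tau\|^2-\|\mu\|^2=\|\tau\|^2-2\tau(e).\tag{1}$$

The Bayesian quadrature rule minimises the error among rules supported on $X$, and $V_X$ is its squared error [13, Section 2.2]. Its residual $e_X$ is the orthogonal projection of $\Phi*\nu$ onto $H_X=\{f\in H^r:f|_X=0\}$. Hence
$$\langle e_X,f\rangle_k=\nu(f)\quad(f\in H_X),\qquad V_X=\|e_X\|_k^2=\nu(e_X).\tag{2}$$

**Definition 1.** An $n$-point set $X\subset\mathbb R^d$ is *optimal* if $V_X\le V_Y$ for every $Y\subset\mathbb R^d$ with at most $n$ points.

### 2.2 The Hölder–Zygmund norm of the residual

Let $\kappa=\max(2,\lfloor\rho\rfloor+1)$ and let $\Delta_z^\kappa$ be the $\kappa$th difference with step $z$. For continuous $f$, put
$$[f]=\sup_{x,\,z\ne0}\frac{|\Delta_z^\kappa f(x)|}{|z|^\rho},\qquad \|f\|_*=\|f\|_\infty+[f].$$
If $P_j$, $j\ge0$, are the Littlewood–Paley operators, then $\|f\|_*\asymp\sup_j2^{j\rho}\|P_jf\|_\infty$. For non-integer $\rho$, this norm is equivalent to the Hölder norm [23, Section 2.5].

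**Lemma 1.** *We have $\|f\|_*\lesssim\|f\|_k$. Moreover, let $Q$ be any rule and $A=\|e\|_*$.*

*(a) The squared error can be lowered by $cA^2$ using at most $\kappa+1$ additional points.*

*(b) There is $l$ such that, for $0<t\le1$, every $x$, and every smooth $\varphi$ supported in $B_2$,*
$$\big|\mu\big(\varphi((\cdot-x)/t)\big)\big|\lesssim At^{-\rho}\|\varphi\|_{C^l}.$$

*Proof.* Point evaluations have bounded norm. The functional $f\mapsto\Delta^\kappa_zf(x)$ has squared norm at most $C\int\min(1,|z||\xi|)^{2\kappa}|\xi|^{-2r}d\xi\lesssim|z|^{2\rho}$. This proves the first claim. It also provides a measure $\tau\neq0$ on at most $\kappa+1$ points with $|\tau(e)|\gtrsim A\|\tau\|$. Inserting the best multiple of $\tau$ in (1) gives (a).

Since $\mu=Le$, we have $\|P_j\mu\|_\infty\lesssim A2^{j(\rho+d)}$. The $j$th dyadic block of the test function has $L^1$ norm $\lesssim t^d\min(1,(2^jt)^{-l})\|\varphi\|_{C^l}$. Summing over $j$ with $l>\rho+d$ gives (b). ∎

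**Lemma 2.** *Let $\alpha=\min(\rho,1)/2$. There are $\varepsilon_0>0$ and $\gamma<2r$ with the following property. If $[f]\le1$ and the zeroes of $f$ are $\varepsilon_0$-dense in $B_1$, then $|f(y)|\lesssim(1+|y|)^\gamma$ on $\mathbb R^d$, and $|f(y)-f(y')|\le C_R|y-y'|^\alpha$ on every ball $B_R$.*

*Proof.* By Whitney's theorem [6], there are polynomials $p_j$ of degree less than $\kappa$ with $|f-p_j|\lesssim2^{j\rho}$ on $B_{2^j}$. The zeroes give $\sup_{B_1}|p_1|\le C+C\varepsilon_0\sup_{B_1}|p_1|$, so $p_1$ is bounded on $B_1$ when $\varepsilon_0$ is small.

Summing the differences $p_{j+1}-p_j$ gives the growth bound for any $\gamma>\max(\rho,1)$, and $\max(\rho,1)<2r$. Marchaud's inequality [7, Chapter 2], applied on lines, gives the Hölder bound. ∎

### 2.3 Normalised coordinates

Given $A>0$, $x\in\mathbb R^d$ and $s\in(0,1]$, we *normalise at $(x,s)$* as follows. Points are mapped by $y\mapsto(y-x)/s$, measures are multiplied by $s^\rho/A$, and $\Phi$ is replaced by $s^{-2\rho}\Phi(s\,\cdot)$.

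Errors are then divided by $A$, and the residual becomes $e(x+s\,\cdot)/(As^\rho)$. The spectral density becomes
$$S_s(\xi)=s^{-2r}S(\xi/s)\asymp(s+|\xi|)^{-2r},$$
with the corresponding derivative bounds. The inequality $[f]\lesssim\|f\|_k$ is unchanged. For functions supported in $B_4$, the Poincaré inequality gives $\|f\|_k\asymp\|f\|_{H^r}$ uniformly in $s$.

## 3 Magnitudes of optimal weights

This section proves the main result. Its three principal steps are:

- **Lemma 3:** A ball that carries little mass contains boundedly many optimal points.
- **Proposition 2:** For $\rho<2$, these points cannot have large weights.
- **Theorem 1:** The local bounds add up to a constant.

### 3.1 Existence

For $w\in\mathbb R$, $v,z\in\mathbb R^d$ and $\delta>0$, consider the two-point rule
$$\sigma_\delta(f)=w\,\frac{f(z+\delta v)+f(z-\delta v)}2+\frac{f(z+\delta v)-f(z-\delta v)}{2\delta}.\tag{3}$$
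It satisfies
$$|\hat\sigma_\delta(\xi)|^2=w^2\cos^2(\delta v\cdot\xi)+\delta^{-2}\sin^2(\delta v\cdot\xi).\tag{4}$$
If $\rho>1$, it converges in norm as $\delta\to0$ to $\sigma_0(f)=wf(z)+v\cdot\nabla f(z)$.

**Proposition 1.** *If $\rho<2$, an optimal design exists for every $\nu$ and $n$.*

*Proof.* A minimising sequence of rules is bounded in $H^{-r}$. Along a subsequence, each point converges or escapes to infinity, and the rules converge weakly to a finitely supported distribution $T$. By lower semicontinuity, $\|\nu-T\|$ is at most the infimum of the errors.

An element of $H^{-r}$ supported at one point has order less than $\rho$. So $T$ has the form $\sigma_0$ at each point $z$ of its support. Here $v=0$ unless $\rho>1$ and at least two points tend to $z$. In particular, $T$ is a norm limit of rules with at most $n$ points.

Suppose that $v\ne0$ at some $z$, and replace $\sigma_0$ by $\sigma_\delta$. The squared error changes by
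$$\|\sigma_\delta\|^2-\|\sigma_0\|^2-2(\sigma_\delta-\sigma_0)(G),\qquad G=\Phi*(\nu-T+\sigma_0).$$
By (4), $|\hat\sigma_\delta|\le|\hat\sigma_0|$ everywhere. The frequencies of order $1/\delta$ then show that $\|\sigma_\delta\|^2-\|\sigma_0\|^2\le-c_v\delta^{2\rho-2}$.

Choose $\beta$ with $\max(2,2\rho-1)<\beta<\min(3,2\rho)$. The kernel $\Phi$ is in $C^\beta$ and is smooth away from the origin, so $G$ is $C^\beta$ near $z$. The last term is therefore $O(\delta^{\beta-1})=o(\delta^{2\rho-2})$.

For small $\delta$ we obtain a limit of $n$-point rules with error below the infimum, which is impossible. Hence $T$ is a rule. ∎

### 3.2 The number of points in a ball

For the rest of Section 3, $X$ is optimal, $Q$ is its rule, $e=e_X$ and $A=\|e\|_*$. If $V_X=0$, then $Q=\nu$ and $\Lambda_X=1$, so we assume $A>0$. By (2) and Lemma 1, $V_X\le A\lesssim1$.

Define the *local scale*
$$s(x)=\max\{s\in(0,1]:s^\rho\,\nu(B(x,4s))\le A\}.$$
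By maximality,
$$s(x)<1\quad\Longrightarrow\quad s(x)^\rho\,\nu\big(\overline B(x,4s(x))\big)\ge A.\tag{5}$$
The two lemmas of this subsection hold for every $\rho>0$.

**Lemma 3.** *There is $N$, depending only on the kernel, such that every ball $B(x,s(x))$ contains fewer than $N$ points of $X$.*

*Proof.* Normalise at $(x,s(x))$, so that $[e]\le1$ and $\nu(B_4)\le1$. Let $Y$ consist of a grid that is $\varepsilon$-dense in $B_4$, together with the points given by Lemma 1(a). Let $N=N(\varepsilon)$ bound the size of $Y$.

Suppose that $X$ has $N$ points in $B_1$. Form $X'$ by deleting them and inserting $Y$. Put $Z=X\cup Y$, $f=e_{X'}$ and
$$D=V_{X'}-V_Z=\|f-e_Z\|_k^2 .$$
Optimality gives $D\ge V_X-V_Z=\|e-e_Z\|_k^2\gtrsim1$. Hence $[f]\lesssim\sqrt D$, and Lemma 2 yields
$$\sup_{B_4}|f|\lesssim\varepsilon^\alpha\sqrt D,\qquad |f(y)|\lesssim\sqrt D\,(1+|y|)^\gamma.\tag{6}$$

For $j\ge0$, take cutoffs $\chi_j$ equal to one on $B_{3-2\cdot2^{-j}}$ and supported in $B_{3-1.5\cdot2^{-j}}$, with $i$th derivatives $O(2^{ij})$. Put $F_j=\|\chi_jf\|_{H^r}$. The function $(1-\chi_0)f$ lies in $H_Z$, and $e_Z$ is the projection of $f$ onto $H_Z$. Thus
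$$D\le\|\chi_0f\|_k^2\lesssim F_0^2.\tag{7}$$

We next show that $F_0\lesssim b$, where $b=\varepsilon^{\alpha/2}\sqrt D$. Since $\chi_j^2f\in H_{X'}$, equation (2) gives
$$\|\chi_jf\|_k^2=\nu(\chi_j^2f)+\int\chi_jf\,[L,\chi_j](\chi_{j+1}f)-\int\chi_j^2f\,L\big((1-\chi_{j+1})f\big).$$
The first term is $O(b^2)$ by (6) and $D\gtrsim1$. Away from the origin, the convolution kernel of $L$ is $O(|y|^{-d-2r})$ uniformly in $s$. By (6) and $\gamma<2r$, the third term is at most $C^{j+1}b^2$ in modulus.

The symbol $m$ of $L$ satisfies $|m(\xi)-m(\eta)|\lesssim|\xi-\eta|(1+|\xi|+|\eta|)^{2r-1}$. By the inequalities of Peetre and Young, the commutator $[L,\chi_j]$ therefore maps $H^{r-1/2}$ to $H^{-r}$ with norm at most $C^{j+1}$. Interpolating $H^{r-1/2}$ between $L^2$ and $H^r$, with $\theta=1/(2r)$, we obtain
$$F_j\le C^{j+1}\big(b+b^\theta F_{j+1}^{1-\theta}\big).$$

Hence $u_j=\log\max(1,F_j/b)$ satisfies $u_j\le C(j+1)+(1-\theta)u_{j+1}$. For the fixed function $f\in H^r$ we have $u_j=O(j)$, so iteration gives $u_0\le C$.

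Now (7) reads $D\lesssim\varepsilon^\alpha D$. This is false for a small $\varepsilon$ depending only on the kernel. ∎

Covering a ball by smaller ones gives, for $t\le1$ and any $M$,
$$t^\rho\nu(B(x,2t))\le MA\quad\Longrightarrow\quad\#\big(X\cap B(x,t)\big)\le C_M.\tag{8}$$

**Lemma 4.** *The number of unit lattice cubes that meet $X$ is $O(1/A)$. If $\nu$ has compact support, it is at most $C_\nu+CV_X/A^2$.*

*Proof.* Let $\chi_m$, $m\in\mathbb Z^d$, be the translates of a cutoff equal to one on $[0,1]^d$. Call a cube *light* if it meets $X$ and $\|\chi_mQ\|\le\varepsilon A$.

Suppose that $\kappa+1$ light cubes have cutoffs with disjoint supports. Subtracting the corresponding $\chi_mQ$ from $Q$ frees at least $\kappa+1$ points. Since $e|_X=0$, the squared error rises by $O(\varepsilon^2A^2)$, and $\|e\|_*$ changes by $O(\varepsilon A)$. For small $\varepsilon$, Lemma 1(a) contradicts optimality. So there are boundedly many light cubes.

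Every other cube that meets $X$ has $\nu(\chi_m)\gtrsim A$ or $\|\chi_m\mu\|\gtrsim A$. The first alternative occurs $O(1/A)$ times, and at most $C_\nu$ times if the support is compact.

The sums $\sum_m\pm\chi_m$ are uniformly bounded multipliers on $H^{-r}$. Averaging over the signs gives $\sum_m\|\chi_m\mu\|^2\lesssim V_X$. The second alternative therefore occurs $O(V_X/A^2)$ times, and $V_X\le A$. ∎

### 3.3 The value of a single point

In this subsection $1<\rho<2$. Lemma 1(a) needs three new points to gain $cA^2$. We show that one suffices if an existing point with a large weight is moved at the same time.

The Taylor remainder $R_{z,y}(f)=f(y)-f(z)-\nabla f(z)\cdot(y-z)$ satisfies
$$|R_{z,y}(f)|\lesssim\|f\|_*|y-z|^\rho,\qquad\|R_{z,y}\|\lesssim|y-z|^\rho.\tag{9}$$
Call a rule $Q'$ *close to $Q$* if it has at most three points outside $X$ and $\|Q'-Q\|\le\varepsilon_1A$. The constant $\varepsilon_1$ is chosen so that the residual $e'$ of $Q'$ satisfies $A/2\le\|e'\|_*\le2A$. Both (8) and Lemma 1(b) then apply to $Q'$, with adjusted constants.

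**Lemma 5.** *For every $b>0$ there is $M$ with the following property. Suppose that $Q'$ is close to $Q$, $t\le1/M$ and $t^\rho(\nu+|Q'|)(B(x,t))\ge bA$. Then $Q'$ has a point in $B(x,Mt)$ whose weight has modulus at least $At^{-\rho}/M$.*

*Proof.* If $t^\rho\nu(B(x,2t))<bA/2$, then $|Q'|(B(x,t))\ge bAt^{-\rho}/2$, and (8) gives the claim.

Otherwise, call a ball $B(y,u)$ *full* if $u^\rho\nu(B(y,u))\ge M_0A$, where $M_0$ is a large constant. The ball $B(x,C_bt)$ is full. Starting from it, pass from a full ball $B(y,u)$ to a full ball $B(y',u/2)$ with $|y'-y|\le4u$ for as long as possible. The process stops, because full balls have $u^\rho\ge M_0A$.

The last ball has $u\le C_bt$ and $|y-x|\le8C_bt$. Moreover, $B(y,4u)$ is covered by boundedly many balls of radius $u/2$ that are not full. By (8), $Q'$ has boundedly many points in $B(y,2u)$.

Let $\varphi$ be a scaled cutoff that equals one on $B(y,u)$ and is supported in $B(y,2u)$. Lemma 1(b) gives $Q'(\varphi)\ge(M_0-C)Au^{-\rho}\ge Au^{-\rho}$. One of these points therefore has the required weight. ∎

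**Lemma 6.** *Every rule $Q'$ that is close to $Q$ and has fewer than $n$ points satisfies $\|\nu-Q'\|^2\ge V_X+cA^2$.*

*Proof.* By optimality, it suffices to lower the squared error of $Q'$ by $cA^2$ while increasing its number of points by at most one.

Choose $x$ and $t=2^{-j}$ with $|P_je'(x)|\gtrsim At^\rho$. Let $t_*<1$ be a constant small enough for the application of Lemma 5 below. If $t\ge t_*$, then $\|e'\|_\infty\gtrsim A$, and adding one point suffices by (1).

Let $t<t_*$. We have $P_je'=t^{2\rho}\varphi_j(\cdot/t)*(\nu-Q')$, where the $\varphi_j$ form a bounded set of Schwartz functions. By a partition of unity and Lemma 1(b), the part of $\varphi_j$ outside a large fixed ball contributes at most half of $|P_je'(x)|$. Hence $t^\rho|\nu-Q'|(B(x,Ct))\gtrsim A$. Lemma 5 provides a point $z$ of $Q'$, with weight $w$, such that
$$|z-x|\lesssim t,\qquad|w|\gtrsim At^{-\rho}.$$

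The operator $P_j$ annihilates affine functions and has a Schwartz kernel of width $t$. Apply it to $y\mapsto R_{z,y}(e')$ and bound the tail by (9). This yields $y$ with $|y-z|\lesssim t$ and $|R_{z,y}(e')|\gtrsim At^\rho$.

Let $a=\pm\theta At^{-\rho}$ have the sign of $R_{z,y}(e')$, with $\theta>0$ small. Replace $w\delta_z$ by $a\delta_y+(w-a)\delta_{z'}$, where $z'=z-a(y-z)/(w-a)$. The rule changes by
$$\tau=aR_{z,y}+(w-a)R_{z,z'},$$
and $|w-a|\,|z'-z|^\rho\lesssim\theta^\rho A$. By (1) and (9), the squared error falls by at least $(c\theta-C\theta^\rho-C\theta^2)A^2$. As $\rho>1$, a small fixed $\theta$ completes the proof. ∎

### 3.4 Upper bound on individual weights

**Proposition 2.** *If $0<\rho<2$, then $|w_i|\lesssim A\,s(x_i)^{-\rho}$ for every $i$.*

*Proof.* Suppose not. Then there is a sequence of measures, optimal designs and points $x_i$ such that, after normalising at $(x_i,s(x_i))$, the weight at the origin tends to infinity in modulus. All limits below refer to this sequence, and we pass to subsequences freely.

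*Step 1: A cluster and its surroundings.* By Lemma 3, we may assume that the points in $B_1$ converge. Fix a cutoff $\chi$ supported in $B_1$ that equals one near the origin and vanishes near the other limit points. Then $Q_0=\chi Q$ consists of the points that tend to the origin.

The largest absolute weight $W$ of $Q_0$ tends to infinity. By Lemma 1(b), its mass $w$ and its first moment $v\in\mathbb R^d$ stay bounded. In particular, $Q_0$ has at least two points.

Let $\psi$ be an even cutoff, equal to one on $B_1$ and supported in $B_2$. Let $K$ be the kernel with spectral density $(1-\psi)S_s$, and put $\|\tau\|_K^2=\int|\hat\tau|^2(1-\psi)S_s$. A dyadic decomposition gives
$$K(y)=\sum_{j\ge1}2^{-2\rho j}\varphi_j(2^jy),\tag{10}$$
where the $\varphi_j$ are bounded in the Schwartz class, uniformly in $s$.

In a fixed neighbourhood of the origin we write
$$e=g+K*(\chi\nu)-K*Q_0,\qquad g=\psi(D)e+K*((1-\chi)\mu).\tag{11}$$
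There, each derivative of $g$ of order at least two is bounded along the sequence. For the low-frequency part $\psi(D)e$, this follows by summing the dyadic blocks of $e$ and using $\rho<2$. For the other term it follows from (10) and Lemma 1(b).

In Steps 2 and 3 we find a restriction $Q_C$ of $Q_0$ to some of its points, a centre $x_C$, and a scale $\delta\to0$ with the following properties.

1. The points of $Q_C$ are within $O(\delta)$ of $x_C$. The distances from $x_C$ to the other points of $Q_0$, divided by $\delta$, tend to infinity.
2. The image of $Q_C/W$ under $y\mapsto(y-x_C)/\delta$ converges to a non-zero measure $\sigma$ of total mass zero.
3. If $\rho>1$, then $Q_C=Q_0$ has two points and $W\asymp1/\delta$.

*Step 2: The case $\rho\le1$.* Let $x_C$ carry the weight of modulus $W$. We may assume that the weights of $Q_0/W$ converge, and that all ratios of distances from $x_C$ converge in $[0,\infty]$.

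For each other point $y$ of $Q_0$, consider the group of points at distance $O(|y-x_C|)$ from $x_C$. These groups are nested, and the largest has mass $w=o(W)$. Let $Q_C$ be the smallest group of mass $o(W)$, and let $\delta=|y-x_C|$ for a point $y$ that defines it.

By minimality, the points at distance $o(\delta)$ from $x_C$ have total mass of exact order $W$. So $\sigma$ has an atom at the origin, and the required properties hold.

*Step 3: The case $\rho>1$.* Put $Q_1(f)=wf(0)+v\cdot\nabla f(0)$ and $\zeta=Q_0-Q_1$. We first show that $\|\zeta\|\to0$.

The functional $\zeta$ annihilates affine functions. Any weak limit of $\zeta'=\zeta/\|\zeta\|_{H^{-r}}$ does so too. Such a limit is supported at the origin and has order at most one, so it is zero. By Rellich's theorem, $\zeta'\to0$ in $H^{-r-\epsilon}$ for every $\epsilon>0$, and consequently $\|\zeta'\|_K\gtrsim1$.

For $\epsilon<\rho-1$, the function $G_1=g+K*(\chi\nu)-K*Q_1$ is bounded in $H^{r+\epsilon}$ near the origin, modulo affine functions. Thus $\zeta'(G_1)\to0$.

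The origin has a non-zero weight and an optimal position, so $\nabla e(0)=0$. Together with $e|_X=0$ and (11), this gives
$$0=\zeta(e)=\zeta(G_1)-\|\zeta\|_K^2 .$$
It follows that $\|\zeta\|_{H^{-r}}\to0$. On $B_2$ we have $|\hat\zeta(\xi)|\lesssim|\xi|^2\|\zeta\|_{H^{-r}}$, and $|\xi|^{4-2r}$ is integrable there. Hence $\|\zeta\|\to0$.

Now replace $Q_0$ by
$$(w-a)\delta_0+a\delta_{v/a}=Q_1+aR_{0,v/a},\qquad a>0.$$
If $a^{1-\rho}|v|^\rho\to0$, then (1) and (9) show that the new rule is close to $Q$ and that the squared error rises by $o(1)$. Taking $a\to\infty$ and applying Lemma 6, we see that $Q_0$ has exactly two points and that $v\ne0$.

Suppose that $v\to0$. Take $a=|v|^{1/2}$, so that the point $y=v/a$ tends to the origin and has weight $a\to0$. This point can be removed at cost $o(1)$:

- If $s$ stays bounded below, delete it.
- If $s\to0$, then (5) and Lemma 5 give another point $z=O(1)$ of the new rule with weight $|w_z|\gtrsim1$. Merge $y$ and $z$ at their barycentre $z'$. The rule changes by $(w_z+a)R_{z,z'}-aR_{z,y}$, whose norm and value at $e$ tend to zero by (9).

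Both cases contradict Lemma 6. Therefore $|v|\asymp1$. The three properties hold with $x_C=0$ and $\delta$ equal to the distance between the two points.

*Step 4: Pulling the signs apart.* Let the positive part of $Q_C$ have mass $a$ and barycentre $p$. Let the negative part have mass $b>0$ and barycentre $q$. Then $a\asymp W$ and $a/b\to1$. For fixed $\theta>0$, define $a',b',p',q'$ by the following equations in $\mathbb R^{1+d}$:
$$\begin{aligned}\sqrt{a'}\,(1,p')&=\cosh\theta\,\sqrt a\,(1,p)-\sinh\theta\,\sqrt b\,(1,q),\\ \sqrt{b'}\,(1,q')&=\cosh\theta\,\sqrt b\,(1,q)-\sinh\theta\,\sqrt a\,(1,p).\end{aligned}$$
The first coordinates on the right are eventually positive.

Move each positive point $y$ to $p'+\sqrt{a/a'}\,(y-p)$ and multiply its weight by $a'/a$. Treat the negative points in the same way using $b,q,b',q'$. Call the result $Q_C'$; it has no more points than $Q_C$.

Each part keeps its central second moments, and a hyperbolic rotation of two vectors $u_1,u_2$ preserves $u_1u_1^{\mathsf T}-u_2u_2^{\mathsf T}$. Hence $\tau=Q_C'-Q_C$ annihilates all quadratic polynomials. It has total variation $O(W)$ and is supported within $O(\delta)$ of $x_C$.

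By (1), the squared error changes by
$$\|Q_C'\|_K^2-\|Q_C\|_K^2+\int|\hat\tau|^2\psi S_s-2\tau(e+K*Q_C).\tag{12}$$
We claim that the last two terms are $o(W^2\delta^{2\rho})$. The integral is $O(W^2\delta^6)$. By (10) and (11),
$$\tau\big(g+K*(\chi\nu)\big)=O(W\delta^\beta)\qquad\text{whenever }\beta\le2\rho\text{ and }\beta<3.$$
If $\rho\le1$, take $\beta=2\rho$ and use $W\to\infty$. If $\rho>1$, take $\beta>2\rho-1$ and use $W\asymp1/\delta$.

The remaining term $\tau(K*(Q_0-Q_C))$ occurs only for $\rho\le1$. In that case $|\nabla^3K(y)|\lesssim|y|^{2\rho-3}$. A point at distance $D\gg\delta$ thus contributes $O(W^2\delta^3D^{2\rho-3})=o(W^2\delta^{2\rho})$. This proves the claim.

Rescale $Q'_C$ as in property 2 and call its limit $\sigma^\theta$. We may assume that $S_{s\delta}$ converges on $\mathbb R^d\setminus\{0\}$ to some $S_\infty\asymp|\xi|^{-2r}$.

The squared moduli of the Fourier transforms of the two rescaled measures are even and agree to second order. Their difference is therefore uniformly $O(\min(1,|\xi|^4))$. Since $0<\rho<2$, dominated convergence shows that (12), divided by $W^2\delta^{2\rho}$, tends to
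$$E(\theta)=\int\big(|\hat\sigma^\theta|^2-|\hat\sigma|^2\big)S_\infty .$$

It remains to find $\theta$ with $E(\theta)<0$. The total variation of $\sigma^\theta$ is $O(e^{-2\theta})$, so $\hat\sigma^\theta\to0$ as $\theta\to\infty$. Let $u$ be the first moment of $\sigma$. Replacing each part of $\sigma^\theta$ by an atom at its barycentre shows that
$$|\hat\sigma^\theta(\xi)|\le|u\cdot\xi|+C_1|\xi|^2 .$$
The constant $C_1$ comes from the central second moments. It does not depend on $\theta$, and it vanishes when $Q_C$ has two points. We also have $|\hat\sigma(\xi)|^2\ge(u\cdot\xi)^2-C|\xi|^4$.

Uniformly in $\theta$, the difference $|\hat\sigma^\theta|^2-|\hat\sigma|^2$ is thus at most $C\min(1,|\xi|^3)$ if $\rho\le1$, and at most $C\min(1,|\xi|^4)$ if $\rho>1$. In each case the bound is integrable against $S_\infty$. Fatou's lemma gives
$$\limsup_{\theta\to\infty}E(\theta)\le-\int|\hat\sigma|^2S_\infty<0 .$$
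For a large fixed $\theta$, the change (12) is eventually negative. This contradicts optimality. ∎

### 3.5 Upper bound on the stability constant

**Theorem 1.** *Let $k$ satisfy Assumption 1 with $0<\rho<2$. For every Borel probability measure $\nu$ on $\mathbb R^d$ and every $n$, an optimal $n$-point design exists, and every such design satisfies $\Lambda_X\le C$. The constant depends only on $k$. For a Matérn kernel it depends only on $d$ and $\rho$.*

*Proof.* Existence is Proposition 1. By Lemmas 3 and 4, there are $O(1/A)$ points with $s(x_i)=1$. By Proposition 2 each has weight $O(A)$, so their total contribution is bounded.

Let $\mathcal T$ be the finite family of dyadic cubes $I$ with side $\ell_I\le1$ and $\ell_I^\rho\nu(I)\ge10^{-d}A$. By (5), each point with $s(x_i)<1$ can be assigned a cube $I\in\mathcal T$ that meets $\overline B(x_i,4s(x_i))$ and has $s(x_i)\le\ell_I<2s(x_i)$. By Lemma 3, each cube is assigned to boundedly many points.

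Every cube in $\mathcal T$ contains a minimal one, and the minimal cubes are disjoint. Proposition 2 and a geometric sum over ancestors give
$$\sum_{s(x_i)<1}|w_i|\lesssim\sum_{I\in\mathcal T}A\ell_I^{-\rho}\lesssim\sum_{I\text{ minimal}}A\ell_I^{-\rho}\lesssim\sum_{I\text{ minimal}}\nu(I)\le1 .$$

Finally, changing the Matérn length-scale is equivalent to dilating $\nu$, so it does not affect $C$. ∎

**Remark 1.** Every competitor used in Sections 3.2–3.4 has boundedly many points outside $X$. There is therefore a number $m$, depending only on the kernel, such that the bound holds for every design that cannot be improved by relocating at most $m$ points.

## 4 Spacing of optimal points

This section shows that quasi-uniformity, which is a hypothesis in [13, Section 4], follows from optimality when the measure is regular and $\rho<2$. Constants may now depend on $\nu$.

**Assumption 2.** The measure $\nu$ has a density that is bounded above and below by positive constants on a bounded Lipschitz domain $\Omega$ and vanishes elsewhere.

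The fill distance and the separation radius are
$$h_{X,\Omega}=\sup_{x\in\Omega}\min_i|x-x_i|,\qquad q_X=\tfrac12\min_{i\ne j}|x_i-x_j|.$$

**Theorem 2.** *Under Assumptions 1 and 2, let $X$ be an optimal $n$-point design with $n$ sufficiently large.*

*(a) For every $\rho>0$, we have $h_{X,\Omega}\lesssim n^{-1/d}$, and each ball of radius $n^{-1/d}$ contains boundedly many points of $X$.*

*(b) If $\rho<2$, then $q_X\gtrsim n^{-1/d}$ and $\max_i|w_i|\lesssim1/n$. At least $cn$ of the weights are positive.*

*Proof.* Put $h=A^{1/(\rho+d)}$ and $t(x)=\min(1,h+\operatorname{dist}(x,\Omega))$. Comparison with Monte Carlo gives $V_X\le\Phi(0)/n$, so $h\to0$ as $n\to\infty$. The upper bound on the density gives $s(x)\gtrsim t(x)\ge h$.

If a ball $B(x,2u)\subset\Omega$ with $u\le1$ contains no point of $X$, then Lemma 1(b) gives $u^d\lesssim Au^{-\rho}$, that is, $u\lesssim h$. The cone condition now yields $h_{X,\Omega}\lesssim h$, and hence $n\gtrsim h^{-d}$.

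Suppose that $f$ vanishes at all but at most one point of $X$. Then, for $|x'-x|\le t(x)$,
$$|f(x)|\lesssim t(x)^\rho\|f\|_*,\qquad|f(x)-f(x')|\lesssim t(x)^\rho\Big(\frac{|x-x'|}{t(x)}\Big)^\alpha\|f\|_* .\tag{13}$$
When $t(x)$ is bounded below, this is immediate. Otherwise, apply Lemma 2 in a ball contained in $\Omega$ whose radius is a large multiple of $t(x)$ and whose distance from $x$ is $O(t(x))$.

By (2) and (13), $V_X\lesssim Ah^\rho=h^{2r}$. Lemma 4 then shows that $O(h^{-d})$ unit cubes meet $X$. By Lemma 3, each cube far from $\Omega$ contains $O(1)$ points, and each of the boundedly many others contains $O(h^{-d})$. Thus $n\asymp h^{-d}$, and (a) follows.

Now let $\rho<2$. Proposition 2 gives $|w_i|\lesssim A\,t(x_i)^{-\rho}\le h^d$. If $\varphi$ is a fixed cutoff equal to one on $\Omega$, then $Q(\varphi)\to1$. Hence at least $cn$ weights are positive.

To prove separation, suppose that $|x_1-x_2|=\delta\le h$, and let $Y=X\setminus\{x_1\}$. The distance from $\delta_x$ to the rules supported on $Y$ is
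$$p_Y(x)=\sup\{|f(x)|:f\in H_Y,\ \|f\|_k\le1\}.$$
Replace $\delta_{x_1}$ in $Q$ by the nearest such rule. By (1) and (13),
$$V_Y-V_X\le w_1^2\,p_Y(x_1)^2\lesssim A^2(\delta/h)^{2\alpha}.$$

On the other hand, testing with a sum of $n$ disjoint bumps in $\Omega$ that avoid $Y$ gives the classical bound $V_Y\gtrsim n^{-2r/d}$ [17]. By (2), some $y\in\Omega$ has $e_Y(y)\gtrsim h^{2r}$, while $p_Y(y)\lesssim h^\rho$ by (13). Adding $y$ to $Y$ lowers the variance by
$$e_Y(y)^2/p_Y(y)^2\gtrsim h^{4r-2\rho}=A^2 .$$
Optimality of $X$ therefore forces $\delta\gtrsim h$. ∎

Bounded weights and separated points are the conditions under which kernel quadrature tolerates a prior that is too smooth [12]. The argument of [12] now applies to optimal designs.

**Corollary 1.** *In the setting of Theorem 2(b), let $d/2<a\le r$. Then $|\nu(f)-Q(f)|\lesssim n^{-a/d}\|f\|_{H^a}$ for all $f\in H^a(\mathbb R^d)$, with a constant that also depends on $a$.*

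*Proof.* Let $\|f\|_{H^a}=1$, and split $f=f_1+f_2$ into frequencies below and above $1/h$. Then $|\mu(f_1)|\lesssim h^rh^{a-r}$ and $|\nu(f_2)|\lesssim\|f_2\|_{L^2}\lesssim h^a$. Separation and the scaled Sobolev embedding give $\sum_if_2(x_i)^2\lesssim h^{2a-d}$. Since $\sum_iw_i^2\lesssim h^d$, we also have $|Q(f_2)|\lesssim h^a$. ∎

## 5 Smoother kernels

In the proof of Proposition 1, opening a derivative evaluation into two points gains an amount of order $\delta^{2\rho-2}$. A smooth environment can resist only at order $\delta^2$. This section shows that the resistance can prevail when $\rho>2$. The phenomenon is analogous to the non-existence of best low-rank tensor approximations [5].

### 5.1 Sharpness of the threshold

**Theorem 3.** *For every $d\ge1$ and $\rho>2$, there are an isotropic kernel satisfying Assumption 1 and a measure satisfying Assumption 2 for which no optimal two-point design exists. Along every minimising sequence of two-point designs, $q_X\to0$ and $\Lambda_X\to\infty$.*

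*Proof.* Let $S_0\ge0$ be smooth, radial, non-zero and supported in $1\le|\xi|\le2$. By analyticity, $\|\tau\|_0^2=\int|\hat\tau|^2S_0$ defines a norm on compactly supported distributions. Let $T_0(f)=\partial_1f(0)$. Write $\sigma^\pi$ for the functional (3) with parameters $\pi=(w,v-v_0,z,\delta^2)$, where $v_0=(1,0,\dots,0)$ and $\delta\ge0$.

We first note that two-point rules converging to $T_0$ are eventually of the form $\sigma^\pi$ with $\pi\to0$. Indeed, the rule with points $z\pm y$ and weights $w/2\pm b$ has squared norm $\asymp w^2+b^2\min(1,|y|^2)$. If $y$ stayed away from zero along a subsequence, the weights would be bounded and every weak limit would be a measure. So $y\to0$ and $v=2by$ is bounded. Identifying the weak limit with $T_0$ gives $\pi\to0$.

The map $\pi\mapsto\sigma^\pi$ is smooth in the norm $\|\cdot\|_0$. Its derivative at zero sends $\pi$ to the functional
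$$f\mapsto wf(0)+(v-v_0)\cdot\nabla f(0)+z\cdot\nabla\partial_1f(0)+\tfrac16\delta^2\partial_1^3f(0),$$
and is injective. Let $U\ne0$ be the component of $f\mapsto\partial_1^3f(0)$ orthogonal to the functionals in the first three terms. Put $T=T_0-\eta U$ and $J_0(\sigma)=\|T-\sigma\|_0^2$. Then
$$J_0(\sigma^\pi)-J_0(T_0)=\|\sigma^\pi-T_0\|_0^2+\tfrac13\eta\,\delta^2\|U\|_0^2+O(\eta|\pi|^2).$$

Fix a small $\eta>0$. A two-point rule with $J_0\le2J_0(T_0)$ lies within $O(\eta)$ of $T_0$. It is therefore some $\sigma^\pi$ with $J_0(\sigma^\pi)-J_0(T_0)\gtrsim|\pi|^2$.

Moreover, $\partial J_0/\partial(\delta^2)>0$ at $\pi=0$. If $\pi^\circ$ denotes $\pi$ with $\delta$ set to zero, then on a neighbourhood $\mathcal N$ of zero,
$$J_0(\sigma^\pi)\ge J_0(\sigma^{\pi^\circ})+c\delta^2.\tag{14}$$

For any $\epsilon_1>0$ there is a positive measure $\lambda$, with density bounded above and below on a ball and zero elsewhere, such that $\|\lambda-T\|_0\le\epsilon_1$. To construct it, approximate $T$ by a function $u\in C_c^\infty$. Add $\|u\|_\infty\chi(\cdot/R)$, where $\chi$ is a cutoff equal to one near the origin. The norm of this term tends to zero as $R\to\infty$, because $S_0$ vanishes near the origin. Finally, add a small constant on a ball containing both supports.

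Let $S=S_0+\epsilon_2S_M$, where $S_M$ is a Matérn density of smoothness $\rho$, and put $J(\sigma)=\|\lambda-\sigma\|^2$. If first $\epsilon_1$ and then $\epsilon_2$ are chosen small, every minimising sequence of two-point rules for $J$ eventually has its parameters in $\mathcal N$.

Because $\rho>2$, we have $\int|\xi|^4S_M<\infty$. By (4) and Taylor's theorem, the Matérn part of $J$ changes by $O_\lambda(\epsilon_2\delta^2)$ between $\pi^\circ$ and $\pi$. Replacing $T$ by $\lambda$ alters the difference in (14) by $O(\epsilon_1\delta^2)$. Hence, on $\mathcal N$,
$$J(\sigma^\pi)\ge J(\sigma^{\pi^\circ})+\tfrac c2\delta^2\ge\inf J+\tfrac c2\delta^2 .$$
So no rule attains the infimum, and $\delta\to0$ along every minimising sequence. The weights are $w/2\pm1/(2\delta)$. Normalising $\lambda$ to a probability measure multiplies them by a fixed constant. ∎

### 5.2 Matérn kernels

The kernel in Theorem 3 is a Matérn kernel plus a band-limited one. Some restriction on the smoothness is also needed for the Matérn kernel itself.

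**Proposition 3.** *Let $k$ be a Matérn kernel with $\rho>3$, let $d\ge5$, and let $n=d+3$. For every $M$ there is a probability measure with a smooth, compactly supported density such that $\Lambda_X\ge M$ for every $n$-point design whose variance is at most twice the infimum.*

*Proof.* In this proof, moments are those of degree at most three. The moment vectors of smooth, compactly supported, non-negative densities form a convex cone. Its dual consists of the non-negative polynomials of degree at most three. These have degree at most two, and a non-zero one cannot vanish at all vertices of a simplex. The equal-weight rule on the $d+1$ vertices therefore has its moments in the interior of the cone.

Add $M(\delta_y-\delta_{y'})$ with $y'$ close to $y$. This shows that there is a non-empty open set of $n$-point rules $Q^*$ with interior moments and $\sum_i|w_i|>M\sum_iw_i$.

The moments determine the tensor $\sum_iw_i(1,x_i)^{\otimes3}$. By Kruskal's theorem [15], this decomposition is unique when the weights are non-zero, the points are in general position and $3(d+1)\ge2n+2$. The last condition is $d\ge5$. The moment map is thus generically finite-to-one, and the image of our open set has dimension $n(d+1)$.

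Limits of moment vectors along unbounded sequences of parameters form a semialgebraic set of smaller dimension. Indeed, once the parameter space is identified semialgebraically with an open ball, this set is a projection of the frontier of the graph [4, Section 2.8].

We can therefore choose $Q^*$, of mass one, with the following property: any sequence of rules with at most $n$ points whose moments converge to those of $Q^*$ converges to $Q^*$ in points and weights.

Let $\nu_1$ be a smooth, compactly supported density with the moments of $Q^*$, and let $\nu_\epsilon$ be its image under $x\mapsto\epsilon x$. The image of $Q^*$ has squared error at most $C\int\min(1,\epsilon|\xi|)^8S$, which is $o(\epsilon^6)$ because $\rho>3$.

Let $Q_\epsilon$ be the rule of any design for $\nu_\epsilon$ whose variance is at most twice the infimum. For a fixed cutoff $\chi$ equal to one near the origin,
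$$(\nu_\epsilon-Q_\epsilon)(\chi x^\alpha)=o(\epsilon^3),\qquad|\alpha|\le3 .$$
After dilation by $1/\epsilon$, the moments of $\chi Q_\epsilon$ thus converge to those of $Q^*$. Its weights converge too, so $\Lambda_X\ge M$ for small $\epsilon$. ∎

**Remark 2.** These results do not decide whether Theorem 1 holds at $\rho=2$. For Matérn kernels they also leave undecided the range $2<\rho\le3$, and $\rho>3$ when $d\le4$.
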